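\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dv}{\operatorname{div}}
\def\bx{\mathbf{x}}
\def\R{\mathbf{R}}
\def\A{\mathcal A}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[On Pedregal's variant of Tikhonov regularization]{A short convergence
proof for Pedregal's variant of Tikhonov regularization under a monotone
semilinear state law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pedregal relaxed a semilinear elliptic optimal control problem by admitting a
defect in the state equation and penalizing its size. For a non-decreasing
non-linearity that maps $H^1_0$ into $L^2$, and a positive Tikhonov weight, he
showed that optimal pairs converge strongly, along a subsequence, to an optimal
pair of the original problem as the penalty grows. We give a shorter proof, in
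which the states are shown directly to be a Cauchy sequence. It needs no a
priori estimate for the states, no weak limit in the non-linear term, and no
existence theory for the original problem or its state equation. Two
complements treat non-monotone terms under a growth and a sign condition, and
feasible pointwise constraints under a linear state law.
\end{abstract}
\maketitle

\section{Introduction}
In an optimal control problem, state and control are bound together by a
differential equation. One can separate them by tolerating an error in the
equation and charging for that error in the cost. Such a change is justified if
the original problem is recovered when the charge becomes large. This note
concerns the proof of that fact for the formulation proposed by Pedregal in
\cite{pedregal}.

Given a bounded domain $\Omega\subset\R^N$, a target
$\overline u\in L^2(\Omega)$ and a weight $\mu>0$, the original problem is
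\begin{equation}\label{original}
\hbox{Minimize in }(u,v):\quad
J[u,v]=\int_\Omega\left(\frac12|u-\overline u|^2+\frac\mu2|v|^2\right)d\bx
\end{equation}
among the pairs in $H^1_0(\Omega)\times L^2(\Omega)$ for which
$$
-\Delta u+\phi(u)=v\hbox{ in }\Omega.
$$
We call such pairs \emph{exact}. In the relaxed problem, all pairs in
$H^1_0(\Omega)\times L^2(\Omega)$ compete. Each has a \emph{defect}
$w\in H^1_0(\Omega)$, the solution of the linear problem
\begin{equation}\label{defect}
-\dv(\nabla u+\nabla w)+\phi(u)=v\hbox{ in }\Omega,
\end{equation}
and, for $\lambda>0$, one considers
\begin{equation}\label{relaxed}
\hbox{Minimize in }(u,v):\quad
I_\lambda[u,v]=J[u,v]+\frac\lambda2\int_\Omega|\nabla w|^2\,d\bx.
\end{equation}
The two problems are linked by \cite[Theorem 5.1]{pedregal}. If $\phi$ is
smooth, non-decreasing, and of growth at most $N/(N-2)$, then minimizers of
\eqref{relaxed} converge strongly in $H^1_0(\Omega)\times L^2(\Omega)$, along a
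subsequence as $\lambda\to\infty$, to a minimizer of \eqref{original}.

The proof in \cite{pedregal} uses monotonicity to compare the states with their
limit. That limit has to be produced and identified first, and the preparation
consists in:
\begin{enumerate}
\item quoting the existence of an optimal pair for \eqref{original};
\item bounding the states in $H^1_0(\Omega)$, by the energy estimate from the
existence proof for \eqref{relaxed};
\item extracting a weak limit of the states;
\item passing to the limit in the non-linear equation under weak convergence.
\end{enumerate}
We compare the states \emph{with each other}, which can be done at the outset.
They turn out to be a Cauchy sequence. The first three items then disappear,
and the fourth reduces to dominated convergence, with no use of the Sobolev
inequality or of the growth exponent. A single expansion of the cost gives all
the remaining conclusions.

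The complete proof is in Subsection \ref{asymptotic}, and it uses nothing from
the rest of the note. Subsection \ref{existence} supplies the existence of
minimizers for \eqref{relaxed} under a growth and a sign condition, and shows
that these conditions can also replace monotonicity in the convergence theorem.
Section \ref{constraints} deals with feasible pointwise constraints under a
linear state law. Extensions of both kinds are suggested, without proof, at the
end of \cite{pedregal}.

The tools are classical, and our contribution is the way they are arranged.
Quadratic penalties go back to Courant \cite{courant}, and their use on a state
equation to Balakrishnan \cite{balakrishnan} and Lions \cite{lions}. See
\cite{bergounioux} for state constraints, and \cite{kaltenbacher},
\cite{leeuwen} for inverse problems. The closest work is \cite{pedregal}
itself, from which we keep the comparison with exact pairs and the monotonicity
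inequality; we know of no other proof of that theorem. A recent convergence
result for a different penalization, \cite[Lemma 4.2]{vexler}, also proceeds
through a priori bounds and weak limits of the states. The Cauchy argument is
the usual way to see that a strongly monotone operator has closed range, in the
theory that grew out of \cite{minty}. The majorant in our proof comes from the
proof of the Riesz--Fischer theorem (\cite[Chapter 4]{brezis}), and has been
used in Sobolev spaces before, for instance in \cite{doo}. Recovering strong
convergence from the cost is standard in Tikhonov regularization
(\cite{engl}).

\section{Main results without constraints}\label{main}
Throughout this section we assume that:
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\ge1$, is open and bounded;
\item $\overline u\in L^2(\Omega)$ and $\mu>0$;
\item $\phi:\R\to\R$ is continuous, and $\phi(u)\in L^2(\Omega)$ whenever
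$u\in H^1_0(\Omega)$.
\end{enumerate}
All three are contained in the hypotheses of \cite{pedregal}.

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, give $H^1_0(\Omega)$ the
norm $\|\nabla u\|$, and denote by $\|\cdot\|_{-1}$ the norm of its dual
$H^{-1}(\Omega)$. Thus $\Delta$ is an isometry of $H^1_0(\Omega)$ onto
$H^{-1}(\Omega)$, and \eqref{defect} reads
$$
Au=v+\Delta w,\qquad\hbox{where }Au=-\Delta u+\phi(u).
$$
Two textbook facts about these spaces will be used (\cite{brezis},
\cite[Chapter 7]{gt}). First, the embedding $H^1_0(\Omega)\subset L^2(\Omega)$
is compact (Rellich), and so is its adjoint: weak convergence in $L^2(\Omega)$
implies strong convergence in $H^{-1}(\Omega)$. Second, if
$d\in H^1_0(\Omega)$, then $|d|$ belongs to $H^1_0(\Omega)$ and has the same
norm.

\subsection{Asymptotic behavior as $\lambda\to\infty$}\label{asymptotic}
The next statement contains \cite[Theorem 5.1]{pedregal}, together with the
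decay of the penalty term obtained in its proof.

\begin{theorem}\label{convergence}
In addition to the assumptions above, let $\phi$ be non-decreasing. Let
$\lambda_j\to\infty$, and let $(u_j,v_j)$ minimize $I_{\lambda_j}$, with defect
$w_j$. Then \eqref{original} has an optimal pair $(\tilde u,\tilde v)$ such
that, along a subsequence,
$$
u_j\to\tilde u\hbox{ in }H^1_0(\Omega),\qquad
v_j\to\tilde v\hbox{ in }L^2(\Omega),\qquad
\lambda_j\|\nabla w_j\|^2\to0.
$$
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $m$ be the infimum of $J$ over exact pairs. It is finite,
since $(0,\phi(0))$ is exact. Exact pairs compete in \eqref{relaxed} with zero
defect, so
\begin{equation}\label{comparison}
I_{\lambda_j}[u_j,v_j]\le m.
\end{equation}
Hence $w_j\to0$ in $H^1_0(\Omega)$ and, along a subsequence,
$v_j\rightharpoonup\tilde v$ in $L^2(\Omega)$. Therefore
$Au_j=v_j+\Delta w_j\to\tilde v$ strongly in $H^{-1}(\Omega)$, and we can choose
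the subsequence so that $\|Au_{j+1}-Au_j\|_{-1}\le2^{-j}$.

\emph{Step 2.} Put $d_j=u_{j+1}-u_j$. As $\phi$ is non-decreasing,
$$
\|\nabla d_j\|^2\le\langle Au_{j+1}-Au_j,d_j\rangle\le2^{-j}\|\nabla d_j\|.
$$
So $\|\nabla d_j\|\le2^{-j}$, and the two series
$$
\tilde u=u_1+\sum_{j\ge1}d_j,\qquad g=|u_1|+\sum_{j\ge1}|d_j|
$$
converge absolutely in $H^1_0(\Omega)$, and thus also a.e. That is,
$u_j\to\tilde u$ in $H^1_0(\Omega)$ and a.e., with
$|u_j|\le g\in H^1_0(\Omega)$. Since $\phi(-g)\le\phi(u_j)\le\phi(g)$ and
$\phi(\pm g)\in L^2(\Omega)$, dominated convergence gives
$\phi(u_j)\to\phi(\tilde u)$ in $L^2(\Omega)$. Hence
$A\tilde u=\lim Au_j=\tilde v$, and $(\tilde u,\tilde v)$ is exact.

\emph{Step 3.} We have $\|u_j-\overline u\|\to\|\tilde u-\overline u\|$ and, by
weak convergence, $\|v_j\|^2=\|\tilde v\|^2+\|v_j-\tilde v\|^2+o(1)$. With this,
\eqref{comparison} becomes
$$
\bigl(J[\tilde u,\tilde v]-m\bigr)+\frac\mu2\|v_j-\tilde v\|^2
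+\frac{\lambda_j}2\|\nabla w_j\|^2\le o(1).
$$
The three terms are non-negative, the first because $(\tilde u,\tilde v)$ is
exact. So the first vanishes, and the other two tend to zero.
\end{proof}

\subsection{Existence of optimal solutions, and non-monotone terms}
\label{existence}
For completeness, we show that the minimizers in Theorem \ref{convergence}
exist under the hypotheses of \cite{pedregal}. Consider the conditions
\begin{gather}
u\mapsto\phi(u)\hbox{ takes bounded sets of }H^1_0(\Omega)
\hbox{ to bounded sets of }L^2(\Omega),\label{growth}\\
\phi(t)t\ge-C(1+t^2)\hbox{ for some }C\ge0\hbox{ and all }t\in\R.\label{sign}
\end{gather}
By the Sobolev inequality, \eqref{growth} holds for growth $N/(N-2)$ if
$N\ge3$, and for any polynomial growth if $N\le2$. Condition \eqref{sign} is
equivalent to the hypothesis in \cite[Theorem 2.1]{pedregal} that
$(l(t)-\phi(t))t$ be bounded above for some affine $l$. A non-decreasing $\phi$
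satisfies it, with $l\equiv\phi(0)$.

Part (a) below is that existence theorem, and the energy estimate in the proof
is taken from it. Part (b) follows with almost no further work once the
equation is read in $H^{-1}(\Omega)$.

\begin{proposition}
In addition to the assumptions of this section, suppose that \eqref{growth} and
\eqref{sign} hold.
\begin{enumerate}
\item[(a)] For each $\lambda>0$, $I_\lambda$ has a minimizer. It is unique if
$\phi$ is affine.
\item[(b)] The conclusion of Theorem \ref{convergence} holds even if $\phi$ is
not monotone.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(u_j,v_j)$ be a minimizing sequence for $I_\lambda$ in case (a), and the
sequence of minimizers of $I_{\lambda_j}$ in case (b), where \eqref{comparison}
still holds. In both cases $u_j$ and $v_j$ are bounded in $L^2(\Omega)$, and
the defects $w_j$ are bounded in $H^1_0(\Omega)$. Testing \eqref{defect} with
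$u_j$ and using \eqref{sign}, we get
$$
\|\nabla u_j\|^2\le\|\nabla w_j\|\,\|\nabla u_j\|+\|v_j\|\,\|u_j\|
+C(|\Omega|+\|u_j\|^2),
$$
so $u_j$ is bounded in $H^1_0(\Omega)$. Along a subsequence, $(u_j,v_j,w_j)$
converges weakly to some $(u,v,w)$ in
$H^1_0(\Omega)\times L^2(\Omega)\times H^1_0(\Omega)$, and $u_j\to u$ a.e.\ by
Rellich's theorem. The functions $\phi(u_j)$ are bounded in $L^2(\Omega)$ and
converge a.e.\ to $\phi(u)$, so they converge weakly to it in $L^2(\Omega)$.
Consequently
$$
-\Delta(u_j+w_j)=v_j-\phi(u_j)\to v-\phi(u)
\quad\hbox{strongly in }H^{-1}(\Omega).
$$
This shows that $w$ is the defect of $(u,v)$, and that $u_j+w_j\to u+w$
strongly in $H^1_0(\Omega)$.

In case (a), weak lower semicontinuity of norms makes $(u,v)$ a minimizer. If
$\phi$ is affine, the defect is an affine function of the pair, so $I_\lambda$
is strictly convex and the minimizer is unique.

In case (b), $w_j\to0$ in $H^1_0(\Omega)$. Thus $(u,v)$ is exact and $u_j\to u$
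in $H^1_0(\Omega)$. Step 3 above, which does not involve monotonicity, finishes
the proof.
\end{proof}

\section{State constraints}\label{constraints}
The second model problem of \cite{pedregal} has $\mu=0$, a linear state law
with $\phi(t)=t$ or $\phi\equiv0$, and the admissible set
$$
\A=\{(u,v)\in H^1_0(\Omega)\times L^2(\Omega):
u\le0,\ v_-\le v\le v_+\hbox{ a.e.}\},
$$
where $v_\pm\in L^\infty(\Omega)$. We keep our assumptions on $\Omega$ and
$\overline u$.

Here the existence of an exact pair in $\A$ has to be assumed. For example, if
$v_\pm\equiv1$, testing $Au=1$ with $u\le0$ would force $u=0$, which is not a
solution. Moreover, since the cost has no Tikhonov term, we claim only weak
convergence of the controls.

\begin{proposition}
In the setting just described, suppose that $\A$ contains an exact pair. Let
$\lambda_j\to\infty$, and let $(u_j,v_j)$ minimize $I_{\lambda_j}$ over $\A$.
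Then $J$ has a unique minimizer $(\tilde u,\tilde v)$ among the exact pairs of
$\A$, and the whole sequence satisfies
$$
u_j\to\tilde u\hbox{ in }H^1_0(\Omega),\qquad
v_j\rightharpoonup\tilde v\hbox{ in }L^2(\Omega),\qquad
\lambda_j\|\nabla w_j\|^2\to0.
$$
\end{proposition}

\begin{proof}
Let $m<\infty$ be the infimum of $J$ over the exact pairs of $\A$. Then
\eqref{comparison} holds, and the controls are bounded by the definition of
$\A$. Steps 1 and 2 in the proof of Theorem \ref{convergence} therefore give a
subsequence with the first two convergences, and an exact limit
$(\tilde u,\tilde v)$. This limit lies in $\A$, which is closed and convex.
Step 3, with $\mu=0$, gives $J[\tilde u,\tilde v]=m$ and the third convergence.

The exact pairs of $\A$ form a convex set, $J$ is strictly convex in $u$, and
$u$ determines $v=Au$. So the minimizer is unique. As the argument applies to
every subsequence, the whole sequence converges.
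\end{proof}

\begin{thebibliography}{99}

\bibitem{balakrishnan} A. V. Balakrishnan, On a new computing technique in
optimal control, SIAM J. Control 6 (1968), 149--173.

\bibitem{bergounioux} M. Bergounioux, A penalization method for optimal control
of elliptic problems with state constraints, SIAM J. Control Optim. 30 (1992),
305--323.

\bibitem{brezis} H. Brezis, \emph{Functional Analysis, Sobolev Spaces and
Partial Differential Equations}, Springer, New York, 2011.

\bibitem{courant} R. Courant, Variational methods for the solution of problems
of equilibrium and vibrations, Bull. Amer. Math. Soc. 49 (1943), 1--23.

\bibitem{doo} J. M. do \'O, E. Medeiros, U. Severo, On a quasilinear
nonhomogeneous elliptic equation with critical growth in $\R^N$,
J. Differential Equations 246 (2009), 1363--1386.

\bibitem{engl} H. W. Engl, K. Kunisch, A. Neubauer, Convergence rates for
Tikhonov regularisation of non-linear ill-posed problems, Inverse Problems 5
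(1989), 523--540.

\bibitem{gt} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, 2nd ed., Springer, Berlin, 1983.

\bibitem{kaltenbacher} B. Kaltenbacher, Regularization based on all-at-once
formulations for inverse problems, arXiv:1603.05332 (2016).

\bibitem{leeuwen} T. van Leeuwen, F. J. Herrmann, A penalty method for
PDE-constrained optimization in inverse problems, arXiv:1504.02249 (2015).

\bibitem{lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by
Partial Differential Equations}, Springer, Berlin, 1971.

\bibitem{minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space,
Duke Math. J. 29 (1962), 341--346.

\bibitem{pedregal} P. Pedregal, On a variant of Tykhonov regularization in
optimal control under PDEs, arXiv:1803.09096 (2018).

\bibitem{vexler} B. Vexler, Optimal control of nonmonotone semilinear elliptic
equations with possibly singular linearizations, arXiv:2611.36641 (2026).

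\end{thebibliography}

\end{document}
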